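\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\title{Observation Degree and Factor Width for Global Recovery by Alternating Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Alternating least squares fits a partially observed matrix by two factors with a quadratic penalty. We study how wide the factors must be for the method to succeed from almost every start, however small the penalty. The answer depends on the largest number $\Delta$ of observations in a row or column. For every mask, every nonnegative $C^2$ convex loss on the observed entries and every positive ridge, each second-order point of width $k>2\Delta$ is within a factor $k/(k-2\Delta)$ of the nuclear-norm optimum. For a positive semidefinite (PSD) target of rank $r$ and coherence $\mu$, the diagonal and $O(\mu rn(\mu r+\log n))$ random entries make every positive agreement penalty exact. At width $O(\Delta^{3/2}\sqrt{\mu r})$, all second-order points have equal factors and reproduce the whole target. For a general target, $O(\mu rn\log(2\mu r)\log n)$ entries and width $O(r\Delta)$ give stable recovery at all second-order points. These sample sizes and widths do not depend on the condition number or the penalty. For bounded rank and coherence the widths are polylogarithmic in $n$, whereas the general Burer--Monteiro bound exceeds $\sqrt n$. Under a nonsingularity condition on the data, exact alternating minimization converges to such a point from almost every start, with one sample and one fixed penalty.
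\end{abstract}

\section{Introduction}
Kernels and similarity matrices are often known on only a few pairs per object. A factored model stores such a matrix compactly and predicts its missing entries. With two separate factors, fitting reduces to small linear regressions, one for each row. The joint problem is nonconvex, so solving these regressions in turn need not find a good fit.

Let $W$ be a binary mask and put $\|Z\|_W^2=\sum_{ij}w_{ij}Z_{ij}^2$. For a PSD target $A$ and factors $X,Y$ with $k$ columns, the agreement model is
\begin{equation}\label{eq:F}
F_\gamma(X,Y)=\tfrac12\|XY^\top-A\|_W^2+\tfrac\gamma2\|X-Y\|_F^2 .
\end{equation}
For general data $B$, the standard model of collaborative filtering is
\begin{equation}\label{eq:J}
J_\lambda(X,Y)=\tfrac12\|XY^\top-B\|_W^2+\tfrac\lambda2\big(\|X\|_F^2+\|Y\|_F^2\big).
\end{equation}
Two questions decide whether these models can be trusted on sparse data. Can a small penalty leave a bad local minimum? Does alternating minimization recover the target without a specially prepared start?

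Hu~\cite{hu} classified the masks for which every $\gamma>0$ forces $X=Y$ at all critical points of \eqref{eq:F}, for all PSD targets. They are the disjoint unions of complete blocks. That paper also shows that a nonzero pair $(P,-P)$ is critical whenever $2\gamma<-\lambda_{\min}(W\odot A)$, and it leaves open how often a solver reaches such points. We consider \emph{second-order points}, where the gradient vanishes and the Hessian is PSD. They include all local minima. For these points, a sparse mask is an advantage.

Our first result explains why. A factor row interacts with at most $\Delta$ other rows. It can therefore move in $k-\Delta$ directions without changing any observed prediction to first order. Averaging the Hessian over these directions bounds the spectrum of the loss gradient (Theorem~\ref{thm:degree}). The curvature of the loss and the norms of the rows drop out. As a result, every second-order point is nearly optimal, with no assumption on the data (Corollary~\ref{cor:ridge}).

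Exact recovery requires an error term that vanishes with the residual. Theorem~\ref{thm:exact} supplies one for \eqref{eq:F} under deterministic conditions on the mask, which hold for sparse random masks with observed diagonal. For every $\gamma>0$, all second-order points then satisfy $X=Y$ and $XX^\top=A$. Theorem~\ref{thm:general} treats \eqref{eq:J} for general noisy targets, with a sample size nearly linear in the rank.

Section~\ref{sec:am} answers the second question. For bounded rank and coherence, exact alternating minimization of \eqref{eq:F} recovers a PSD matrix from $O(n\log n)$ entries at width $O(\log^{3/2}n)$. It does so from almost every start, at any condition number, and for all but at most $n$ values of $\gamma>0$.

\section{Related Work}
\paragraph{Alternating minimization for completion.}
Jain et al.~\cite{jain} and Hardt~\cite{hardt} use a spectral start and fresh samples in each iteration. Sun and Luo~\cite{sunluo} reuse one sample, but retain the initialization and penalize large rows. Gamarnik and Misra~\cite{gm} treat positive rank-one targets from positive starts. Lee and St\"oger~\cite{ls} allow a random start in rank-one Gaussian sensing. The survey~\cite{clc} lists guarantees for the original alternating iteration as an open problem. Our guarantees concern its quadratically penalized form with enlarged width. They allow an arbitrarily small penalty and use no resampling or row control.

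\paragraph{Landscapes and sample size.}
Ge et al.~\cite{glm} exclude spurious minima in PSD completion using a row regularizer and a sample size that grows with the condition number. Ma and Fattahi~\cite{mf} analyze gradient descent from a small initialization. McRae and Zhang~\cite{mz} treat ridge-regularized factorization under restricted isometry, which entry sampling does not satisfy. The link between \eqref{eq:J} and the nuclear norm is classical~\cite{rs,rfp}. For the convex program we use the certificates of Chen~\cite{chen} and Ding and Chen~\cite{dc}. Recent work reaches $O(\mu rn\log n)$ entries for that program~\cite{hariri,yan}, and nearly that order for nonconvex methods with a multiscale initialization~\cite{cai}. We do not lower these sample sizes. Our results control all second-order points, and hence almost all starts.

\paragraph{Width of a Burer--Monteiro factorization.}
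For a semidefinite program with $m$ constraints, width about $\sqrt{2m}$ suffices for generic costs under a regularity condition~\cite{bvb}. This order cannot be lowered in general, even when the solution has rank one~\cite{ww}. Mei et al.~\cite{mei} prove an $O(1/k)$ optimality gap for diagonal and block-diagonal constraints. This is the closest antecedent of Theorem~\ref{thm:degree}, and our randomly projected test direction follows theirs. Related gap bounds for other structured programs appear in~\cite{groth}. McRae and Boumal~\cite{mb} obtain exactness in synchronization from extra width. McRae~\cite{mcrae} does so in phase retrieval and sensing, testing with the true factor minus a right multiple of the current one. We use that subtraction too. The additional step here is to project each row away from all of its observed neighbors, which accommodates overlapping constraints and arbitrary losses.

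\paragraph{Avoidance of saddle points.}
Convergence of the full sequence follows from the descent framework of~\cite{abs}, as in~\cite{hu}. Avoidance of strict saddles is known for many first-order methods~\cite{lee}, and for alternating minimization under a rank condition on the mixed Hessian~\cite{lzt}. We follow that argument and use analyticity to check the rank condition at a single point.

\section{Model and a Degree Bound on the Loss Gradient}\label{sec:degree}
Rows of a matrix are written as column vectors in lower case, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the spectral and nuclear norms, and $\sym Z=(Z+Z^\top)/2$. The letter $C$ denotes an absolute constant that may change between lines.

The \emph{degree} $\Delta$ of a mask is the largest number of ones in a row or column. A loss is \emph{carried by} $W$ if it is a $C^2$ function of $W\odot Z$ plus an arbitrary linear function of $Z$. For $k>2\Delta$ we write
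\[
\varepsilon=\frac{2\Delta}{k-2\Delta}.
\]

\begin{theorem}[Negative spectrum is controlled by degree over width]\label{thm:degree}
Let $f$ be a loss on symmetric matrices, carried by a symmetric mask of degree $\Delta$. Put $\Phi(V)=f(VV^\top)$ for $V\in\mathbb R^{n\times k}$ with $k>\Delta$. If $\nabla^2\Phi(V)\succeq0$, then $S=\nabla f(VV^\top)$ satisfies
\begin{equation}\label{eq:degree}
(k-\Delta)\lambda_{\min}(S)+\Delta\lambda_{\max}(S)\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Choose orthogonal projectors $\Pi_i$ of rank $k-\Delta$ with $\Pi_iv_j=0$ whenever $w_{ij}=1$. For $z\in\mathbb R^n$ and $g\in\mathbb R^k$, let $H$ have rows $z_i\Pi_ig$. Then $W\odot(HV^\top+VH^\top)=0$, so the second derivative of $\Phi$ along $H$ equals $2\langle S,HH^\top\rangle$. Averaging over a standard Gaussian $g$ gives $S\odot T\succeq0$, where $T_{ij}=\tr(\Pi_i\Pi_j)$.

Let $K$ be the Gram matrix of the traceless matrices $\Pi_i-\frac{k-\Delta}{k}I$. Then
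\[
T=\frac{(k-\Delta)^2}{k}\mathbf1\mathbf1^\top+K,\qquad K\succeq0,\qquad K_{ii}=\frac{\Delta(k-\Delta)}{k}.
\]
The Schur product theorem gives $(\lambda_{\max}(S)I-S)\odot K\succeq0$. Hence
\[
0\preceq S\odot T\preceq\frac{k-\Delta}{k}\big[(k-\Delta)S+\Delta\lambda_{\max}(S)I\big].\qedhere
\]
\end{proof}

\begin{corollary}[Near-optimality for arbitrary data]\label{cor:ridge}
Let $f$ be carried by a possibly rectangular mask of degree $\Delta$. Let $\lambda>0$, $k>2\Delta$, and $J(X,Y)=f(XY^\top)+\frac\lambda2(\|X\|_F^2+\|Y\|_F^2)$. Every second-order point of $J$ satisfies
\begin{equation}\label{eq:dual}
\|\nabla f(XY^\top)\|_2\le(1+\varepsilon)\lambda .
\end{equation}
If $f$ is convex, then $J(X,Y)\le f(Z)+(1+\varepsilon)\lambda\|Z\|_*$ for every $Z$. If also $f\ge0$, then
\begin{equation}\label{eq:ratio}
J(X,Y)\le\frac{k}{k-2\Delta}\,\min_Z\big\{f(Z)+\lambda\|Z\|_*\big\}.
\end{equation}
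\end{corollary}
\begin{proof}
Stack the factors as $V=(X;Y)$ and put $G=\nabla f(XY^\top)$. As a function of $VV^\top$, the objective is carried by a symmetric mask of degree $\Delta$. Its gradient $S$ satisfies
\begin{equation}\label{eq:S}
2S=\begin{pmatrix}\lambda I&G\\G^\top&\lambda I\end{pmatrix}.
\end{equation}
The extreme eigenvalues of $2S$ are $\lambda\pm\|G\|_2$, so \eqref{eq:degree} gives \eqref{eq:dual}. Stationarity means $SV=0$, whence $\langle G,XY^\top\rangle=-\lambda\|V\|_F^2/2$. Convexity now gives $J(X,Y)\le f(Z)-\langle G,Z\rangle$. Apply \eqref{eq:dual}.
\end{proof}
The minimum in \eqref{eq:ratio} is a lower bound on $J$ at every width. The proof also tolerates errors. If $\|\nabla J\|_F\le\xi$ and $\nabla^2J\succeq-\zeta I$, apply Theorem~\ref{thm:degree} with ridge $\lambda+\zeta$. For convex $f$ this gives
\[
J(X,Y)\le f(Z)+(1+\varepsilon)(\lambda+\zeta)\|Z\|_*+\tfrac12\xi\|V\|_F .
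\]

\begin{corollary}[Approximate agreement on every mask]\label{cor:agree}
For any mask of degree $\Delta$, any $A\succeq0$, any $\gamma>0$ and $k>2\Delta$, every second-order point of \eqref{eq:F} satisfies $F_\gamma\le\varepsilon\gamma\tr A$. In particular, $\|X-Y\|_F^2\le2\varepsilon\tr A$.
\end{corollary}
\begin{proof}
Use Corollary~\ref{cor:ridge} with $\lambda=\gamma$ and $f(Z)=\frac12\|Z-A\|_W^2-\gamma\tr Z$, and compare with $Z=A$.
\end{proof}

\paragraph{Sharpness of the width.}
Width of order $\Delta$ is necessary for any bounded ratio in \eqref{eq:ratio}. Take a fully observed $\Delta\times\Delta$ identity matrix in \eqref{eq:J}. For $k<\Delta$ every pair has $J_\lambda\ge1/2$, while the convex minimum is at most $\lambda\Delta$. At large width, the order $\Delta/k$ in Theorem~\ref{thm:degree} is also optimal. For $\Delta=1$ so is the constant.

\begin{proposition}[A matching family]\label{prop:sharp}
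Let $k>\Delta\ge1$ and $0<c<(\Delta+1)/(2k-\Delta-1)$. For some convex quadratic loss carried by a mask of degree $\Delta$, the function $\Phi$ has a second-order point of width $k$ with $\lambda_{\max}(S)=1$ and $\lambda_{\min}(S)=-c$.
\end{proposition}
Appendix~\ref{app:sharp} gives the construction.

\section{Masks on Which Every Positive Penalty Is Exact}\label{sec:exact}
Let $A=U\Sigma U^\top$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns and $\Sigma\succeq0$. Define the coherence $\mu\ge1$ by $\nu=\max_i|u_i|^2=\mu r/n$. In this section $W$ is symmetric and has unit diagonal. For a parameter $p\in(0,1]$, set
\[
N=p^{-1}W-\mathbf1\mathbf1^\top,\qquad K_i=p^{-1}\sum_jw_{ij}u_ju_j^\top .
\]
Below, $\eta>0$ is a small absolute constant fixed in Appendix~\ref{app:stability}.

\begin{assumption}\label{ass:psd}
For some $p\in(0,1]$,
\[
\nu\|N\|_2\le\eta,\qquad \max_i\|K_i-I\|_2\le\eta,\qquad \sum_i|(K_i-I)u_i|^2\le\eta^2 .
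\]
\end{assumption}
The first condition is a spectral gap for the observation graph. The other two say that each neighborhood samples the target subspace evenly. None involves $\Sigma$.

\begin{theorem}[Exact recovery at every positive penalty]\label{thm:exact}
Suppose Assumption~\ref{ass:psd} holds and $k\ge C\Delta^{3/2}\sqrt{\mu r}$. For every $\gamma>0$, every second-order point of \eqref{eq:F} satisfies $X=Y$ and $XX^\top=A$.
\end{theorem}

\begin{proposition}[Random masks]\label{prop:random}
Fix $U$. Observe the diagonal, and observe each unordered off-diagonal pair independently with probability $p\ge C\mu r(\mu r+\log n)/n$. With probability at least $1-Cn^{-2}$, Assumption~\ref{ass:psd} holds and $\Delta\le3np$.
\end{proposition}
The proof is in Appendix~\ref{app:random}. One event covers all $\Sigma$ and all penalties. When $\mu r=O(\log n)$, the sample size is $O(\mu rn\log n)$.

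The proof of Theorem~\ref{thm:exact} has two parts. The first bounds the objective by a distance to the target that is weighted by the current residuals. Write
\[
G=W\odot(XY^\top-A),\qquad V=\tfrac12(X+Y),\qquad D=\tfrac12(X-Y),\qquad L=U\Sigma^{1/2}.
\]

\begin{lemma}[A residual-weighted bound]\label{lem:local}
Let $(X,Y)$ be a second-order point of \eqref{eq:F} with $k\ge4\Delta$, and put $\omega_i=\sum_j(|G_{ij}|+|G_{ji}|)$. Then $\|G\|_2\le3\gamma$. For every $R\in\mathbb R^{k\times r}$ with $\|R\|_2\le1$, the matrix $E=L-VR$ satisfies
\begin{equation}\label{eq:local}
\|G\|_F^2+2\gamma\|D\|_F^2\le\varepsilon\sum_i\omega_i\big(|e_i|^2+|d_i|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
For the loss in the proof of Corollary~\ref{cor:agree}, inequality \eqref{eq:dual} reads $\|G-\gamma I\|_2\le(1+\varepsilon)\gamma\le2\gamma$. This proves the first claim.

The second derivative of $F_\gamma$ along $(H,H')$ is $\|HY^\top+XH'^\top\|_W^2+\mathcal B(H,H')$, where
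\[
\mathcal B(H,H')=2\langle G,HH'^\top\rangle+\gamma\|H-H'\|_F^2 .
\]
We use this form for matrices with any number of columns. Choose projectors $\Pi_i$ of rank $k-2\Delta$ that annihilate both $x_j$ and $y_j$ whenever $w_{ij}=1$. Since $k-4\Delta\le\tr(\Pi_i\Pi_j)\le k-2\Delta$, we may write $\tr(\Pi_i\Pi_j)=(k-2\Delta)(1-\theta_{ij})$ with $0\le\theta_{ij}\le\varepsilon$. Test the Hessian with rows $z_i\Pi_ig$ and $z_i'\Pi_ig$, and average over Gaussian $g$. The masked term vanishes, leaving
\[
2\sum_{ij}(1-\theta_{ij})G_{ij}z_iz_j'+\gamma|z-z'|^2\ge0 .
\]
Summing over columns gives, for all $H,H'$,
\begin{equation}\label{eq:Blower}
\mathcal B(H,H')\ge-2\varepsilon\sum_{ij}|G_{ij}|\,|h_i|\,|h_j'| .
\end{equation}
Stationarity says that the columns of $(X;Y)$ lie in the kernel of the symmetric matrix representing $\mathcal B$. In particular $\mathcal B(X,Y)=0$, so $\langle G,XY^\top\rangle=-2\gamma\|D\|_F^2$. It also follows that
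\[
\mathcal B(L-XR,L-YR)=\mathcal B(L,L)=2\langle G,A\rangle=-2\|G\|_F^2-4\gamma\|D\|_F^2 .
\]
Row $i$ of either $L-XR$ or $L-YR$ has norm at most $|e_i|+|d_i|$. Substitute in \eqref{eq:Blower} and use the arithmetic--geometric mean inequality.
\end{proof}

The second part controls the row errors $|e_i|^2$. A bound on their sum alone would lose a factor $\sqrt n$ in \eqref{eq:local}. We need the loss residual to contribute in $\ell_2$ and the disagreement in $\ell_1$, at the same time.

\begin{lemma}[Stability in two norms]\label{lem:stability}
Under Assumption~\ref{ass:psd}, let $V,D$ be any matrices with
\[
W\odot(VV^\top-A)=\Xi+W\odot DD^\top .
\]
Suppose $\|\Xi\|_F\le\rho$, and put $\beta=\|D\|_F^2$ and $m_0=\sqrt n\rho+\beta$. If $m_0=0$, then $VV^\top=A$. Otherwise there is $R$ with $\|R\|_2\le1$ such that $E=L-VR$ has the following property. For every $\tau\ge C\nu m_0$ there are nonnegative vectors $\phi,\psi$ with
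\[
|e_i|^2+|d_i|^2\le\phi_i+\psi_i,\qquad |\phi|^2\le C\Theta,\qquad \|\psi\|_1\le C\Theta/\tau,
\]
where $\Theta=\nu m_0^2+\tau\beta$.
\end{lemma}
Appendix~\ref{app:stability} proves this by discarding the rows whose error exceeds a threshold and then averaging over the threshold.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Since $\sym(XY^\top)=VV^\top-DD^\top$, Lemma~\ref{lem:stability} applies with $\Xi=\sym G$ and $\rho=\|G\|_F$. Suppose $m_0>0$. Each row and column of $G$ has at most $\Delta$ nonzero entries and norm at most $3\gamma$. Therefore
\[
|\omega|\le2\sqrt\Delta\,\rho,\qquad \|\omega\|_\infty\le6\sqrt\Delta\,\gamma,\qquad \rho\le3\gamma\sqrt n .
\]
The last inequality gives $\nu m_0\le3\mu r\gamma+\nu\beta$. We may thus take $\tau=C(\mu r\gamma+\nu\beta)$, and then $\Theta\le C(\mu r\rho^2+\tau\beta)$. Using $\rho\sqrt\nu\le3\gamma\sqrt{\mu r}$, we obtain
\begin{align*}
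\rho\sqrt\Theta&\le C\big(\sqrt{\mu r}\,\rho^2+\rho\sqrt{\mu r\gamma\beta}+\rho\sqrt\nu\,\beta\big)\le C\sqrt{\mu r}\,(\rho^2+\gamma\beta),\\
\gamma\Theta/\tau&\le C(\rho^2+\gamma\beta).
\end{align*}
Inequality \eqref{eq:local} now gives
\[
\rho^2+2\gamma\beta\le\varepsilon\big(|\omega||\phi|+\|\omega\|_\infty\|\psi\|_1\big)\le C\varepsilon\sqrt{\Delta\mu r}\,(\rho^2+\gamma\beta).
\]
Since $\varepsilon\le4\Delta/k$, the assumed width makes the coefficient smaller than one. This contradicts $m_0>0$. Hence $D=0$, and Lemma~\ref{lem:stability} gives $VV^\top=A$.
\end{proof}

\section{Completion of General Matrices}\label{sec:general}
Now let $A=U_1\Sigma U_2^\top$ be the compact singular value decomposition of an $n\times n$ matrix of rank $r$. The mask need not be symmetric or contain the diagonal. Let $\mathcal T$ be the space of matrices $U_1P^\top+QU_2^\top$. Write $\mathcal P$ for the orthogonal projector onto $\mathcal T$ and $\mathcal P^\perp$ for its complement. A \emph{certificate} for an orthogonal $r\times r$ matrix $O$ is a matrix $\Lambda$ supported on the mask with
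\[
\mathcal P\Lambda=U_1OU_2^\top,\qquad \|\mathcal P^\perp\Lambda\|_2\le3/4 .
\]
Such a matrix has $\|\Lambda\|_2=1$ and $\|\Lambda\|_F\le\sqrt n$.

The convex program needs a certificate only for $O=I$. We use a small family to avoid dependence on the condition number. Take a Sylvester--Hadamard matrix of order $q$ with $r\le q<2r$. Form a diagonal matrix from the first $r$ entries of each row, and multiply it by each of the $r$ cyclic shifts. The resulting family $\mathcal O$ of $qr$ orthogonal matrices contains $I$. Orthogonality of the Hadamard columns gives $\sum_{O\in\mathcal O}\langle O,M\rangle^2=q\|M\|_F^2$. Hence
\begin{equation}\label{eq:frame}
\|M\|_*\le\sqrt r\,\|M\|_F\le r\max_{O\in\mathcal O}|\langle O,M\rangle| .
\end{equation}

\begin{assumption}\label{ass:cert}
Every $O\in\mathcal O$ has a certificate. For some $\alpha\in(0,1]$, all $H\in\mathcal T$ satisfy $\|H\|_W^2\ge\alpha\|H\|_F^2$.
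\end{assumption}

\begin{theorem}[Stable recovery at every ridge]\label{thm:general}
Suppose Assumption~\ref{ass:cert} holds and $k\ge34r\Delta$. For all $\lambda>0$ and all $B$ with $\|B-A\|_W\le\delta$, every second-order point of \eqref{eq:J} satisfies
\begin{equation}\label{eq:error}
\|XY^\top-A\|_F\le\frac{2(2\delta+3\lambda\sqrt n)^2}{\lambda\sqrt\alpha}.
\end{equation}
\end{theorem}

\begin{proposition}[Certificates for random entries]\label{prop:cert}
Suppose all rows of $U_1,U_2$ have squared norm at most $\mu r/n$. Observe the entries independently with probability $p\ge C\mu r\log(2\mu r)\log n/n$. With probability at least $1-Cn^{-2}$, Assumption~\ref{ass:cert} holds with $\alpha=p/C$, and $\Delta\le2np$.
\end{proposition}
Appendix~\ref{app:random} derives this from~\cite{dc}. Without noise, the error in \eqref{eq:error} tends to zero linearly in $\lambda$ at fixed width. With $\lambda=\delta/\sqrt n$ it is $O(\delta\sqrt{n/p})$, the order of the Cand\`es--Plan bound for the convex program~\cite{cp}.

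We use an elementary factorization fact. If $\Sigma\preceq MM^\top+P$ with $\Sigma,P\succeq0$, then
\begin{equation}\label{eq:douglas}
\Sigma^{1/2}=MR+P^{1/2}R'\quad\text{for some }R,R'\text{ with }\|R\|_2,\|R'\|_2\le1 .
\end{equation}
To obtain $(R;R')$, multiply $\Sigma^{1/2}$ on the left by the pseudoinverse of $[M,P^{1/2}]$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $H=XY^\top-A$, $h=\|H\|_W$ and $G=W\odot(XY^\top-B)$. Let $U=(U_1;U_2)/\sqrt2$. Decompose the stacked factor as $V=(X;Y)=UV_1+V_\perp$ with $U^\top V_\perp=0$, and set $t=\|V_\perp\|_F^2$. Then
\[
\|\mathcal P^\perp H\|_*\le\|(I-U_1U_1^\top)X\|_F\,\|(I-U_2U_2^\top)Y\|_F\le t/2 .
\]
Pairing $H$ with each certificate and using \eqref{eq:frame} gives $\|U_1^\top HU_2\|_*\le r(\sqrt n\,h+t/2)$.

\emph{Distance to the target.} Since $V_1=(U_1^\top X+U_2^\top Y)/\sqrt2$, we have $2\sym(U_1^\top XY^\top U_2)\preceq V_1V_1^\top$. Thus $2\Sigma\preceq V_1V_1^\top+P$, where $P$ is the positive part of $-2\sym(U_1^\top HU_2)$. Put $L=U(2\Sigma)^{1/2}$. By \eqref{eq:douglas} we can write $E=L-VR=UP^{1/2}R'-V_\perp R$, so
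\[
\|E\|_F^2\le\tr P+t\le(r+1)t+2r\sqrt n\,h .
\]

\emph{Second-order information.} The matrix in \eqref{eq:S} satisfies $SV=0$, and $2S\succeq-\varepsilon\lambda I$ by \eqref{eq:dual}. Therefore
\[
2\langle G,H\rangle+\lambda\big(\|V\|_F^2-2\|A\|_*\big)=\langle2S,VV^\top-LL^\top\rangle=-\langle2S,EE^\top\rangle\le\varepsilon\lambda\|E\|_F^2 .
\]
Let $\Lambda$ be the certificate for $I$. The matrix $\left(\begin{smallmatrix}I&-\Lambda\\-\Lambda^\top&I\end{smallmatrix}\right)$ annihilates $U$, and its other eigenvalues are at least $1/4$. Hence
\[
\|V\|_F^2\ge t/4+2\langle\Lambda,XY^\top\rangle\ge t/4+2\|A\|_*-2\sqrt n\,h .
\]
Also $\langle G,H\rangle\ge h^2-\delta h$, and the width gives $\varepsilon(r+1)\le1/8$. With $b=2\delta+3\lambda\sqrt n$, these estimates combine to
\begin{equation}\label{eq:closing}
2h^2+\lambda t/8\le bh .
\end{equation}
It follows that $t\le b^2/\lambda$ and $h\le b/2\le b^2/\lambda$. Finally,
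\[
\|H\|_F\le\alpha^{-1/2}\|\mathcal PH\|_W+t/2\le\alpha^{-1/2}(h+t).\qedhere
\]
\end{proof}

\paragraph{Exact interpolation.}
Recht et al.~\cite{rfp} minimize $\frac12(\|X\|_F^2+\|Y\|_F^2)$ subject to the measurements, here $W\odot(XY^\top-A)=0$. Consider a KKT point whose Lagrangian Hessian is PSD on the kernel of the linearized constraints. The test directions of Theorem~\ref{thm:degree} lie in that kernel. The preceding proof therefore applies with the multiplier as $G$, with $\lambda=1$ and with $h=0$. Inequality \eqref{eq:closing} gives $t=0$. Under the hypotheses of Theorem~\ref{thm:general}, every such point has $XY^\top=A$ exactly.

\section{Whole-Sequence Convergence from Almost Every Start}\label{sec:am}
When the diagonal is observed, completing the square in its entries gives
\begin{equation}\label{eq:shift}
F_\gamma=J_\gamma-\gamma\tr A-n\gamma^2/2\qquad\text{for }B=A+\gamma I .
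\end{equation}
Both models thus use the same algorithm. From $Y^0$, a sweep computes
\begin{equation}\label{eq:als}
X^{s+1}=\arg\min_XJ_\lambda(X,Y^s),\qquad Y^{s+1}=\arg\min_YJ_\lambda(X^{s+1},Y).
\end{equation}
Each row is a ridge regression with at most $\Delta$ observations. Solving it in observation space gives $O(n\Delta^2k)$ work per sweep.

\begin{theorem}[Limits of exact alternating minimization]\label{thm:am}
Let $\lambda>0$ and suppose $W\odot B$ has full column rank. For Lebesgue-almost every $Y^0$, the sequence \eqref{eq:als} converges to a second-order point of $J_\lambda$.
\end{theorem}
\begin{proof}
\emph{Convergence.} The objective is a coercive polynomial and is $\lambda$-strongly convex in each block. A sweep decreases it by at least $\lambda/2$ times the squared step length. At the end of a sweep the $Y$-gradient vanishes. On the bounded initial sublevel, the $X$-gradient is at most a constant times $\|Y^{s+1}-Y^s\|_F$. For a polynomial objective, a bounded sequence with these sufficient-decrease and relative-error properties converges to a critical point~\cite[Theorem~2.9]{abs}.

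\emph{Local instability.} The sweep map $\Psi:Y^s\mapsto Y^{s+1}$ is real analytic. At a critical point, write the Hessian blocks as $J_{XX},J_{XY},J_{YX},J_{YY}$. Implicit differentiation gives
\[
\Psi'=J_{YY}^{-1}J_{YX}J_{XX}^{-1}J_{XY}.
\]
This operator is self-adjoint and PSD in the inner product defined by $J_{YY}$, whose norm we use below. Suppose the Hessian is not PSD. By the Schur complement criterion, $\Psi'$ has an eigenvalue above one. Choose $\theta>0$ so that all such eigenvalues are at least $1+3\theta$. Split a vector as $z_++z_0$ along these eigenvalues and the remaining ones.

Choose an open ball about the critical $Y$ on which $\Psi'$ differs from its central value by at most $\theta/2$. Suppose two points of this ball have difference $z$ with $|z_+|>|z_0|$. The difference $z'$ of their images satisfies
\[
|z'_+|\ge(1+2\theta)|z_+|,\qquad |z'_0|\le(1+\theta)|z_+| .
\]
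The condition persists and the difference grows geometrically, so the two orbits cannot both stay in the ball. The points whose orbits stay there thus lie in a Lipschitz graph over a proper subspace. They form a null set.

\emph{Earlier iterates.} Countably many of these balls cover the $Y$-components of all critical points with a non-PSD Hessian. An orbit converging to such a point eventually enters one of the corresponding null sets. At the origin,
\[
\Psi'(0)[Y]=\lambda^{-2}(W\odot B)^\top(W\odot B)Y ,
\]
which is invertible. The analytic function $\det\Psi'$ is therefore nonzero almost everywhere. By the inverse function theorem, preimages of null sets under $\Psi$ are null. A countable union over the balls and the entry times finishes the proof.
\end{proof}

\begin{corollary}[Global guarantees for alternating least squares]\label{cor:global}
Draw $Y^0$ from any distribution with a density, independently of the data. Each of the following holds almost surely.
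\begin{enumerate}
\item If $W\odot B$ has full column rank and $k>2\Delta$, the iterates \eqref{eq:als} converge to a pair satisfying \eqref{eq:ratio}.
\item If in addition the hypotheses of Theorem~\ref{thm:general} hold, the limit satisfies \eqref{eq:error}.
\item Under the hypotheses of Theorem~\ref{thm:exact}, fix any $\gamma>0$ such that $-\gamma$ is not an eigenvalue of $W\odot A$. Exact alternating minimization of \eqref{eq:F} converges to a pair $(X_*,X_*)$ with $X_*X_*^\top=A$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:am} with Corollary~\ref{cor:ridge}, Theorem~\ref{thm:general} and Theorem~\ref{thm:exact}, respectively. The last case uses \eqref{eq:shift}.
\end{proof}
The rank condition can be checked before the first sweep. It holds almost surely if the observed values have a joint density and the mask has a matching that covers the columns, because some maximal minor is then a nonzero polynomial. The random masks of Proposition~\ref{prop:cert} have such a matching with probability tending to one. For them, an arbitrarily small random perturbation of the data is enough.

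\section{Discussion}
The classification in~\cite{hu} and Theorem~\ref{thm:exact} concern different sets of points. Unequal critical pairs still exist on sparse masks at small penalties. At the stated width they are all strict saddles. Apart from finitely many penalties, the starts that lead to them have measure zero. The penalty therefore need not exceed any spectral threshold.

Several questions remain. Theorem~\ref{thm:am} gives no bound on the number of sweeps, which may be large for a small penalty. Our widths exceed the degree, so the results are informative for sparse masks and do not cover unpenalized least squares at $k=r$. Denser noiseless samples can be thinned, but we do not know whether a width independent of $\Delta$ suffices without thinning. Finally, the sample size for exact agreement is quadratic in $\mu r$ once $\mu r$ exceeds $\log n$, and Proposition~\ref{prop:cert} inherits a factor $\log(2\mu r)$ from its certificates.

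\section{Conclusion}
The number of observations per row bounds the width needed to remove poor local minima. Width proportional to this degree makes every second-order point nearly optimal for arbitrary data. On sparse random masks, a width polynomial in the rank, the coherence and $\log n$ gives recovery at every positive penalty and every condition number. For nonsingular data, exact alternating least squares attains these guarantees from almost every start.

\appendices

\section{Proof of Lemma~\ref{lem:stability}}\label{app:stability}
Until $\eta$ is fixed, constants $C$ do not depend on it, and we assume $\eta\le1/8$. Write $V=UV_1+V_\perp$ with $U^\top V_\perp=0$. Then
\[
VV^\top-A=H+V_\perp V_\perp^\top,\qquad H=UQ^\top+QU^\top,\qquad Q=V_\perp V_1^\top+\tfrac12U(V_1V_1^\top-\Sigma).
\]
The matrix $U^\top Q$ is symmetric. Let $t_i$ be the squared norm of row $i$ of $V_\perp$, and put
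\[
a_i=\sqrt\nu\,|q_i|,\qquad b_i=|d_i|^2,\qquad s_i=a_i+b_i,\qquad m=m_0+\|t\|_1 .
\]
The observed diagonal gives
\begin{equation}\label{eq:diag}
t_i=\Xi_{ii}+b_i-2u_i^\top q_i\le|\Xi_{ii}|+2s_i .
\end{equation}
Since $K_i\succeq u_iu_i^\top/p$, we have $\nu/p\le2$. Since $\nu n\ge1$, we have $\rho^2\le\nu m_0^2$.

Define $\mathcal H(\tau)=\sum_is_i\min(s_i,\tau)$. It controls the small and the large entries of $s$ through
\begin{equation}\label{eq:split}
\sum_{s_i\le\tau}s_i^2\le\mathcal H(\tau),\qquad \sum_{s_i\ge\tau}s_i\le\mathcal H(\tau)/\tau .
\end{equation}
Call $\tau>0$ \emph{admissible} if $\nu\sum_{s_i>\tau}s_i\le\eta\tau$. The left side is nonincreasing and right-continuous. The admissible values are therefore the positive numbers in some interval $[\tau_*,\infty)$ with $\tau_*\ge0$.

\subsection{An estimate at each admissible threshold}
We show that, for small enough $\eta$,
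\begin{equation}\label{eq:huber}
\mathcal H(\tau)\le C(\nu m^2+\tau\beta)\qquad\text{for every admissible }\tau .
\end{equation}
Fix $\sigma\ge\tau$. Let $\mathcal I=\{i:s_i\le\sigma\}$ and let $\mathcal J$ be its complement. Admissibility gives $\nu|\mathcal J|\le\eta$. A subscript $\mathcal I$ or $\mathcal J$ restricts a vector or matrix to those rows. Define the seminorm
\[
[M]^2=\frac\nu p\sum_{i,j\in\mathcal I}w_{ij}M_{ij}^2 .
\]
Expanding the square gives
\begin{equation}\label{eq:expand}
\tfrac12[H]^2=\frac\nu p\sum_{i,j\in\mathcal I}w_{ij}(q_i^\top u_j)^2
+\nu\sum_{i,j\in\mathcal I}N_{ij}\langle q_iu_i^\top,u_jq_j^\top\rangle
+\nu\tr\big((U_{\mathcal I}^\top Q_{\mathcal I})^2\big).
\end{equation}
We bound the three terms from below.

Removing the indices in $\mathcal J$ changes $K_i$ in spectral norm by at most
\[
\frac\nu p\sum_{j\in\mathcal J}w_{ij}=\nu|\mathcal J|+\nu(N\mathbf1_{\mathcal J})_i .
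\]
On $\mathcal I$ we have $a_i\le\sigma$, and $\nu|N\mathbf1_{\mathcal J}|\le\eta|\mathcal J|^{1/2}$. By Cauchy--Schwarz, the first term of \eqref{eq:expand} is at least $(1-2\eta)|a_{\mathcal I}|^2-\eta\sigma|a_{\mathcal I}||\mathcal J|^{1/2}$.

The second term has absolute value at most $\nu\|N\|_2\sum_{i\in\mathcal I}|q_i|^2|u_i|^2\le\eta|a_{\mathcal I}|^2$.

For the third, $\tr(M^2)$ is at least minus the squared Frobenius norm of the skew part of $M$. Since $U^\top Q$ is symmetric, the skew parts of $U_{\mathcal I}^\top Q_{\mathcal I}$ and $U_{\mathcal J}^\top Q_{\mathcal J}$ are opposite. Their norm is at most $\sum_{i\in\mathcal J}a_i$. By admissibility and \eqref{eq:split}, the third term is at least $-\nu(\sum_{s_i>\tau}s_i)^2\ge-\eta\mathcal H(\tau)$. Altogether,
\begin{equation}\label{eq:lower}
\tfrac12[H]^2\ge(1-4\eta)|a_{\mathcal I}|^2-\eta\sigma^2|\mathcal J|-\eta\mathcal H(\tau).
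\end{equation}

On the mask, $H$ agrees with $\Xi+DD^\top-V_\perp V_\perp^\top$. We have $[\Xi]^2\le2\rho^2$ and
\[
[V_\perp V_\perp^\top]^2\le\nu\sum_{i,j\in\mathcal I}(1+N_{ij})t_it_j\le\nu\|t\|_1^2+\eta|t_{\mathcal I}|^2 .
\]
In the same way $[DD^\top]^2\le\nu\beta^2+\eta|b_{\mathcal I}|^2$. By \eqref{eq:diag}, $|t_{\mathcal I}|^2\le2\rho^2+8|s_{\mathcal I}|^2$. Combining these bounds with \eqref{eq:lower} yields
\begin{equation}\label{eq:level}
|s_{\mathcal I}|^2\le C\big(\nu m^2+|b_{\mathcal I}|^2\big)+C\eta\big(|s_{\mathcal I}|^2+\sigma^2|\mathcal J|+\mathcal H(\tau)\big).
\end{equation}
Average \eqref{eq:level} over $\sigma\in[\tau,\infty)$ with probability density $\tau/\sigma^2$. Index $i$ belongs to $\mathcal I$ with probability $\min(1,\tau/s_i)$. Since $b_i\le s_i$,
\[
\mathbb E|s_{\mathcal I}|^2=\mathcal H(\tau),\qquad
\mathbb E|b_{\mathcal I}|^2\le\tau\beta,\qquad
\mathbb E\,\sigma^2|\mathcal J|=\tau\sum_i(s_i-\tau)_+\le\mathcal H(\tau).
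\]
For small $\eta$, the terms in $\mathcal H(\tau)$ on the right can be absorbed. This proves \eqref{eq:huber}.

\subsection{The mass outside the target subspace}
If $\tau_*>0$, approaching it from below gives $\nu\sum_{s_i\ge\tau_*}s_i\ge\eta\tau_*$. By \eqref{eq:split} and \eqref{eq:huber},
\[
\eta\tau_*^2/\nu\le\mathcal H(\tau_*)\le C(\nu m^2+\tau_*m).
\]
In all cases, therefore, $\tau_*\le\tau_1:=C_1\nu m/\eta$ for an absolute constant $C_1\ge1$. If $m=0$, then $t=0$ and \eqref{eq:huber} gives $Q=0$, so $VV^\top=A$. Assume now that $m>0$.

We have $\mathcal H(\tau_1)\le C\nu m^2/\eta$. Split $Q=Q'+Q''$, where $Q'$ keeps the rows with $s_i\le\tau_1$. By \eqref{eq:split},
\begin{equation}\label{eq:Q}
\|Q'\|_F\le Cm/\sqrt\eta,\qquad \sqrt\nu\sum_i|q_i''|\le Cm .
\end{equation}
Consider the matrix
\[
\Lambda=I-p^{-1}W\odot UU^\top=I-UU^\top-N\odot UU^\top ,
\]
which is supported on the mask. Schur's inequality gives $\|N\odot UU^\top\|_2\le\nu\|N\|_2\le\eta$. Hence $\|\Lambda\|_2\le2$ and $\langle\Lambda,V_\perp V_\perp^\top\rangle\ge(1-\eta)\|t\|_1$.

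Row $i$ of $\Lambda U$ is $(I-K_i)u_i$. By Assumption~\ref{ass:psd}, these rows have norm at most $\eta\sqrt\nu$, and $\|\Lambda U\|_F\le\eta$. Thus \eqref{eq:Q} gives $|\langle\Lambda,H\rangle|=2|\langle\Lambda U,Q\rangle|\le C\sqrt\eta\,m$. On the other hand,
\[
\langle\Lambda,VV^\top-A\rangle=\langle\Lambda,\Xi\rangle+\langle\Lambda,DD^\top\rangle\le2m_0 .
\]
It follows that $(1-\eta)\|t\|_1\le2m_0+C\sqrt\eta\,m$. Now fix $\eta$ small enough for \eqref{eq:huber} and for this inequality to give $m\le Cm_0$. In particular $m_0=0$ forces $m=0$, which proves the first assertion of the lemma.

\subsection{Choice of the comparison factor}
Let $P$ be the positive part of $\Sigma-V_1V_1^\top=-2U^\top Q$. By \eqref{eq:Q}, $\|P\|_F\le Cm_0$. Since $\Sigma\preceq V_1V_1^\top+P$, equation \eqref{eq:douglas} gives contractions $R,R'$ with
\[
E=L-VR=UP^{1/2}R'-V_\perp R .
\]
Using \eqref{eq:diag},
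\[
|e_i|^2+|d_i|^2\le2u_i^\top Pu_i+2|\Xi_{ii}|+5s_i .
\]
Every $\tau\ge C\nu m_0$ is admissible and satisfies $\mathcal H(\tau)\le C\Theta$. Set $\psi_i=5s_i$ when $s_i>\tau$ and $\psi_i=0$ otherwise. Let $\phi_i$ be the rest of the right side. We have
\[
\sum_i(u_i^\top Pu_i)^2\le\nu\|P\|_F^2\le C\nu m_0^2,\qquad \sum_i\Xi_{ii}^2\le\nu m_0^2 .
\]
Together with \eqref{eq:split}, these give the stated bounds on $\phi$ and $\psi$.\qed

\section{Proofs for Random Masks}\label{app:random}
\subsection{Proof of Proposition~\ref{prop:random}}
Each estimate below fails with probability at most $Cn^{-2}$. The degree bound follows from the Chernoff inequality. For $np\ge\log n$, the centered adjacency matrix has norm at most $C\sqrt{np}$~\cite[Theorem~5.2]{lr}. The diagonal adds at most one. Thus $\nu\|N\|_2\le C\mu r/\sqrt{np}$.

The matrix $K_i-I=\sum_jN_{ij}u_ju_j^\top$ has one deterministic term, of norm at most $\nu/p$. Its other terms are independent and centered, with norm and total variance at most $\nu/p$. Matrix Bernstein~\cite{tropp} and a union bound give
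\[
\max_i\|K_i-I\|_2\le C\sqrt{\mu r\log n/(np)} .
\]

The third condition concerns $M=(N\odot UU^\top)U$, whose rows are $(K_i-I)u_i$. The diagonal of $N$ contributes at most $\nu\sqrt r/p$ to $\|M\|_F$. The off-diagonal part has second moment at most
\[
p^{-1}\sum_{ij}(u_i^\top u_j)^2|u_j|^2=p^{-1}\sum_j|u_j|^4\le\nu r/p .
\]
Moreover, $\|M\|_F$ is a convex $(2\nu/p)$-Lipschitz function of the independent mask entries. Such a function exceeds its mean by $2\nu x/p$ with probability at most $e^{-x^2/2}$~\cite[Theorem~6.10]{blm}. Hence
\[
\|M\|_F\le\sqrt{\frac{\mu r^2}{np}}+\frac{C\mu r(\sqrt r+\sqrt{\log n})}{np}.
\]
All three bounds are at most $\eta$ at the stated sampling rate.\qed

\subsection{Proof of Proposition~\ref{prop:cert}}
We use the following known result. Let $U_1,U_2$ be fixed with coherence at most $\mu$, and sample entries independently at a rate $p'\ge C\mu r\log(2\mu r)\log n/n$. With probability at least $1-Cn^{-c}$, for an absolute $c>0$, two conditions hold. First, $\|H\|_W^2\ge(p'/2)\|H\|_F^2$ on $\mathcal T$. Second, some $\Lambda_0$ supported on the mask satisfies
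\[
\|\mathcal P\Lambda_0-U_1U_2^\top\|_F\le1/(4n),\qquad \|\mathcal P^\perp\Lambda_0\|_2\le1/2 .
\]
These follow from the sufficient conditions of Chen~\cite[Proposition~2]{chen}, which Ding and Chen~\cite{dc} verify at this rate in their analysis of nuclear-norm minimization.

By the first condition, the error $U_1U_2^\top-\mathcal P\Lambda_0$ is the image under $\mathcal P$ of a matrix supported on the mask with Frobenius norm at most $\sqrt{2/p'}/(4n)\le1/4$. Adding that matrix to $\Lambda_0$ gives a certificate for $I$. Replacing $U_1$ by $U_1O$ preserves $\mathcal T$ and the coherence, so the same statement holds for each fixed $O$.

Represent the mask as a union of $\lceil4/c\rceil$ independent masks with equal rates $p'\ge p/\lceil4/c\rceil$. Certificates and the lower bound on $\mathcal T$ persist when entries are added. Each $O$ therefore fails with probability at most $Cn^{-4}$. Take a union bound over the fewer than $2n^2$ members of $\mathcal O$. The Chernoff inequality bounds the degree.\qed

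\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Let $V_1,\dots,V_m$ be all $\Delta\times k$ matrices whose rows are distinct coordinate vectors with arbitrary signs. Stack them into $V$, and let the mask consist of the $m$ diagonal blocks. Let $e$ be the first coordinate vector of $\mathbb R^\Delta$, and let $z$ have blocks $e/\sqrt m$. Then $V^\top z=0$. With $\Pi$ the projector onto the range of $V$, set
\[
S=I-\Pi-(1+c)zz^\top,\qquad f(Z)=\langle S,Z\rangle+\omega\sum_b\|Z_{bb}-I\|_F^2 .
\]
We have $\nabla f(VV^\top)=S$ and $SV=0$, and the extreme eigenvalues of $S$ are $1$ and $-c$. The Hessian form of $\Phi$ is
\[
2\langle H,SH\rangle+8\omega\sum_b\|\sym(H_bV_b^\top)\|_F^2 .
\]
Exchanging the blocks indexed by $V_b$ and $-V_b$ preserves this form. We may therefore treat odd and even $H$ separately. For odd $H$ we have $z^\top H=0$, and the form is nonnegative.

For even $H$ we have $\Pi H=0$. Suppose first that $\sym(H_bV_b^\top)=0$ for all $b$. For a unit vector $g$,
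\[
z^\top Hg=m^{-1/2}\sum_b\big\langle H_b,\;eg^\top-\sym(eg^\top V_b^\top)V_b\big\rangle .
\]
The second argument has squared norm $1-\|\sym(eg^\top V_b^\top)\|_F^2$. Its average over $b$ is $1-(\Delta+1)/(2k)$. Hence
\[
\langle H,SH\rangle\ge\Big[1-(1+c)\Big(1-\frac{\Delta+1}{2k}\Big)\Big]\|H\|_F^2 ,
\]
and the bracket is positive by the choice of $c$. On even directions, the first quadratic form is thus positive definite on the kernel of the second. Compactness of the unit sphere makes their sum positive definite there for large $\omega$.\qed

\end{document}
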